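# An Asymptotically Sharp Limit on Pole Placement for Full-Order Integral-Terminal Sliding Mode Control of Order Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-order integral-terminal sliding manifolds take their gains from a Hurwitz polynomial and their exponent $\alpha$ from an interval $(1-\varepsilon,1)$ of unspecified length. We fix any Hurwitz polynomial of degree $n\ge3$ and multiply its roots by $\Lambda$. We prove that the largest valid $\varepsilon$ is $(\theta_*+o(1))/\ln\Lambda$ as $\Lambda\to\infty$, where $\theta_*$ is the parameter at which a Gaussian deformation of the polynomial loses stability. In particular, for every $\alpha\in(0,1)$, sufficiently fast poles produce unbounded states even under ideal sliding. Under a simple-root condition that always holds for $n=3,4$, we find the critical $\Lambda$ up to a factor $1+o(1)$ as $\alpha\to1$. For a stable manifold, we also determine the worst-case ultimate bound on the first state under the adaptive controller of Koley and Roy, up to constant factors. It grows superlinearly with the disturbance rate.

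## I. Introduction

Bhat and Bernstein [1, Prop. 8.1] showed that a stabilising linear feedback for an integrator chain becomes finite-time stabilising when the states are raised to suitable fractional powers. The powers depend on one parameter $\alpha$, which must be close enough to one. This feedback defines the full-order terminal manifold of [2]. Koley and Roy [3] combine its integral form with an adaptive disturbance observer, for disturbances whose derivative has an unknown bound $k$. Their Lyapunov function bounds the sliding variable and the estimation errors, and they infer an ultimate bound on the plant states. This raises two questions: for which gains and exponents does such a bound exist, and how small can it be?

The earlier results known to us give sufficient conditions. The argument in [1] is by continuity and does not locate the stability boundary. Recursive designs [4], [5] and explicit Lyapunov functions [6] provide stabilising parameters for related homogeneous feedbacks. The recent work [7] certifies individual tunings of homogeneous algorithms. It also gives a necessary condition, but for one family of Lyapunov functions for differentiators. We know of no earlier asymptotic formula for the true range of $\alpha$ in [1].

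Several of our tools are classical. The contraction and scaling arguments are standard for homogeneous systems [8], [9]. The Gaussian deformation of zeros goes back to de Bruijn and Newman [10], [11], and we use its sector version due to Cardon et al. [12]. Lemma 5 is a robust form, uniform in the exponent, of the instability of undamped relay and Emden–Fowler equations of order at least three [13], [14]. The critical speed is computed by averaging.

The contributions, all for $n\ge3$, are the following.

- The valid range of $\alpha$ is determined asymptotically when the roots of any fixed Hurwitz polynomial are scaled up (Theorem 1).
- Under a simple-root condition, the critical pole speed as $\alpha\to1$ is found together with its prefactor (Theorem 2).
- An explicit necessary condition is proved for $n=3$ and every $\alpha$. It shows that the example of [3] has no global ultimate bound when its poles are made twenty times faster (Theorem 3).
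- For a stable manifold, the worst-case ultimate bound on $x_1$ under the controller of [3] is found up to constant factors, for all $k$ (Theorem 4).

We write $\lfloor y\rceil^a=|y|^a\operatorname{sgn}(y)$ and $\mathrm j=\sqrt{-1}$. On $\mathbb R^n$, $\|\cdot\|$ is the maximum norm, $\mathbb S$ is its unit sphere, and $e_n$ is the last coordinate vector.

## II. Problem Formulation

Let $n\ge3$ and $\alpha\in(0,1)$. For $i=1,\dots,n$, put
$$
\nu=1-\alpha,\qquad r_i=1+(n-i)\nu,\qquad \alpha_i=\alpha/r_i,\qquad m_i=n+1-i,\qquad w_i=(i-1)m_i .
$$
These $\alpha_i$ solve the recursion used in [1]–[3], and $1-\alpha_i=m_i\nu/r_i$. For positive gains $C_i$, let
$$
F(x)=-\sum_{i=1}^n C_i\lfloor x_i\rceil^{\alpha_i}.
$$
The sliding variable is $s=x_n-z$, where $\dot z=F(x)$ and $z(0)=x_n(0)$. An integrator chain with matched disturbance $d$, under the controller of [3], obeys
$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=F(x)+\dot s, \tag{1}
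$$
$$
\dot s=-\kappa s+\tilde d,\qquad \dot{\tilde d}=\dot d-\lambda\tilde d-\hat k\operatorname{sgn}(\tilde d)-s,\qquad \dot{\hat k}=-\tau\hat k+\mu|s|. \tag{2}
$$
Here $\tilde d$ is the estimation error, $\kappa,\lambda,\mu,\tau>0$ and $\hat k(0)>0$. Equation (2) is understood in the sense of Filippov. Ideal sliding, whichever controller enforces it, gives
$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=F(x). \tag{3}
$$
Solutions exist for all $t\ge0$ because $F$ grows sublinearly. We do not assume that they are unique.

**Definition 1.** A tuning $(C,\alpha)$ is *admissible* if every solution of (3) tends to zero. It is *divergent* if there is an initial state from which every solution of (3) is unbounded.

Let $(D_Rx)_i=R^{r_i}x_i$ and $\rho(x)=\max_i|x_i|^{1/r_i}$. Then $\rho(D_Rx)=R\rho(x)$ and $\{\rho=1\}=\mathbb S$. System (3) is homogeneous: if $x(t)$ is a solution, so is $D_Rx(R^{-\nu}t)$ for every $R>0$.

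**Remark 1.** Every solution of (3) occurs in (1)–(2), with $d\equiv s\equiv\tilde d\equiv0$. If one of them does not tend to zero, its dilates have arbitrarily large $\limsup\|x(t)\|$. Admissibility is therefore necessary for a global ultimate bound on $x$, even without a disturbance.

**Assumption 1.** The polynomial $P(p)=p^n+\sum_{i=1}^n c_ip^{i-1}$ is Hurwitz, and $C_i=c_i\Lambda^{m_i}$ with $\Lambda\ge1$.

Thus the design polynomial $p^n+\sum C_ip^{i-1}$ has the roots of $P$ multiplied by $\Lambda$. It is Hurwitz, with the same damping ratios, for every $\Lambda$. Our goal is to decide which pairs $(\Lambda,\alpha)$ are admissible.

## III. The Limit on Pole Placement

Define
$$
P_\theta(p)=p^n+\sum_{i=1}^n c_ie^{-w_i\theta}p^{i-1},\qquad \theta_*=\sup\{\theta\ge0: P_\theta\text{ is Hurwitz}\}.
$$
Lemma 3 below shows that $0<\theta_*<\infty$. The Routh–Hurwitz conditions give
$$
\theta_*=\frac14\ln\frac{c_2c_3}{c_1}\quad(n=3),\qquad \theta_*=\frac14\ln\frac{c_2c_3c_4}{c_2^2+c_1c_4^2}\quad(n=4).
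$$

**Theorem 1.** *Under Assumption 1, for every $\eta>0$ there is $\Lambda_0$ such that, for all $\Lambda\ge\Lambda_0$ and all $\alpha\in(0,1)$, the tuning is*

- *admissible if $(1-\alpha)\ln\Lambda\le\theta_*-\eta$;*
- *divergent if $(1-\alpha)\ln\Lambda\ge\theta_*+\eta$.*

*Hence the largest $\varepsilon(\Lambda)$ for which every $\alpha\in(1-\varepsilon(\Lambda),1)$ is admissible satisfies*
$$
\lim_{\Lambda\to\infty}\varepsilon(\Lambda)\ln\Lambda=\theta_* .
$$

Write $Q=P_{\theta_*}$ and $g_i=c_ie^{-w_i\theta_*}$. By Lemma 3, the roots of $Q$ lie in the closed left half-plane, and some are imaginary.

**Assumption 2.** $Q$ has exactly one pair of imaginary roots $\pm\mathrm j\omega$, $\omega>0$, and they are simple.

This always holds for $n=3,4$, because $Q(0)>0$ and the roots sum to $-g_n<0$. Define
$$
S_0=\operatorname{Re}\sum_{i=1}^n\frac{g_iw_i(\mathrm j\omega)^{i-1}}{Q'(\mathrm j\omega)},\qquad
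S_1=\operatorname{Re}\sum_{i=1}^n\frac{(n-i)g_iw_i(\mathrm j\omega)^{i-1}}{Q'(\mathrm j\omega)}.
$$
Since $\sum g_iw_ip^{i-1}=(n-1)pQ'-p^2Q''$, we have
$$
S_0=2\omega^2\sum_l\operatorname{Re}\frac1{\mathrm j\omega-p_l}>0,
$$
where $p_l$ runs over the roots of $Q$ other than $\mathrm j\omega$.

**Theorem 2.** *Under Assumptions 1 and 2, let*
$$
\Lambda_c(\alpha)=\frac1\omega\exp\left(\frac{\theta_*}{1-\alpha}+\frac{\theta_*S_1}{S_0}\right).
$$
*For every $\eta\in(0,1)$ there is $\alpha_0<1$ such that, for $\alpha\in(\alpha_0,1)$, the tuning is admissible if $1\le\Lambda\le(1-\eta)\Lambda_c(\alpha)$ and divergent if $\Lambda\ge(1+\eta)\Lambda_c(\alpha)$.*

Both proofs start with a change of amplitude. Dividing $x$ by $L>0$ replaces $C_i$ by $C_iL^{\alpha_i-1}$. Take $L=\Lambda^{r_1/\nu}$. Since $r_1-r_i=(i-1)\nu$, the gains become
$$
G_i=c_i\exp(-w_i\theta/r_i),\qquad \theta=\nu\ln\Lambda. \tag{4}
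$$
As $\nu\to0$ with $\theta$ fixed, the limiting linear system therefore has characteristic polynomial $P_\theta$. We need five lemmas.

**Lemma 1.** *Consider a sequence of solutions of*
$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=F(x)+\dot\phi(t),\qquad\phi(0)=0, \tag{5}
$$
*with bounded initial states. Suppose that the gains converge, that $\alpha\to\bar\alpha\in[0,1]$, and that $\phi$ converges locally uniformly. Then a subsequence converges locally uniformly. If $\bar\alpha>0$, its limit solves the limiting system in integrated form.*

*Proof.* We have $|F(x)|\le N(1+\|x\|)$ with one constant $N$. By Gronwall's inequality, $x-\phi e_n$ is uniformly bounded and uniformly Lipschitz on compact intervals, so the Arzelà–Ascoli theorem applies. If $\bar\alpha>0$, then $F$ converges uniformly on bounded sets. ∎

**Lemma 2.** *Fix a tuning.*

*(a) It is admissible if and only if every solution of (3) starting in $\mathbb S$ has $\rho(x(t))<1/2$ at some time. In that case there is $T_0$ such that every solution with $\rho(x(0))\le1$ vanishes for $t\ge T_0$.*

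*(b) Let $K\subset\mathbb R^n\setminus\{0\}$ be nonempty and compact, and let $R_0>1$. If every solution starting in $K$ later meets $D_RK$ for some $R\ge R_0$, the tuning is divergent.*

*Proof.* (a) Necessity is clear. For sufficiency, the time needed to reach $\rho<1/2$ has a uniform bound $T$. Otherwise Lemma 1 would give a solution with $\rho\ge1/2$ for all time. Let $M$ bound $\rho$ on $[0,T]$ for all solutions starting in $\mathbb S$.

By homogeneity, a solution with $\rho(x(t_0))=R>0$ halves $\rho$ within time $TR^\nu$, without exceeding $MR$. Repeating this, it reaches zero within time $TR^\nu/(1-2^{-\nu})$, still without exceeding $MR$.

It cannot leave zero. If $x(t_1)=0$ and $x\ne0$ on $(t_1,t_2]$, then $\rho(x(t_2))\le M\rho(x(t_0))$ for every $t_0\in(t_1,t_2)$. Letting $t_0\downarrow t_1$ gives a contradiction.

(b) By homogeneity and induction, the solution meets some $D_RK$ with $R\ge R_0^q$, for every $q$. ∎

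**Lemma 3.** *We have $0<\theta_*<\infty$. The polynomial $P_\theta$ is Hurwitz exactly when $\theta<\theta_*$. For $\theta>\theta_*$ it has a root with positive real part.*

*Proof.* We use [12, Thm. 2.5] in the following form. If all zeros of a real polynomial $\sum b_lp^l$ lie in a sector $|\arg p|\le\psi<\pi/2$, then so do those of $\sum b_le^{-al^2}p^l$, for every $a\ge0$.

Replacing $p$ by $-p$ shows that this multiplier preserves Hurwitz polynomials. By approximation, it also preserves the property of having all roots in the closed left half-plane.

Since $w_{l+1}=nl-l^2$, the polynomial $P_{\theta-a}$ arises from $P_\theta$ by this multiplier and a positive rescaling of $p$. Both properties thus persist when $\theta$ decreases. The Hurwitz set is open and contains $0$. It is bounded above because $P_\theta\to p^n+c_1$, which has a root with positive real part for $n\ge3$. This proves the first two statements.

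Suppose that $\theta>\theta_*$ and that $P_\theta$ has no root with positive real part. Then $P_{\theta'}$ has an imaginary root for every $\theta'\in[\theta_*,\theta]$. The resultant of $P_{\theta'}(p)$ and $P_{\theta'}(-p)$ is analytic in $\theta'$ and vanishes on this interval, so it vanishes identically. This is false at $\theta'=0$. ∎

**Lemma 4.** *Let $A$ be the matrix of (3) for $\alpha=1$ and gains $\bar G$. If $A$ is Hurwitz, all tunings close enough to $(\bar G,1)$ are admissible. If $A$ has an eigenvalue with positive real part, all tunings close enough to $(\bar G,1)$ are divergent.*

*Proof.* Let the tuning approach $(\bar G,1)$. By Lemma 1, for fixed $T$ we have $x(T)-e^{AT}x(0)\to0$ uniformly over solutions starting in $\mathbb S$. Moreover, $\rho(x)\to\|x\|$ and $D_{1/\rho(x)}x\to x/\|x\|$ uniformly on compact sets avoiding zero.

If $A$ is Hurwitz, choose $T$ with $\|e^{AT}\|\le1/4$ and apply Lemma 2(a).

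In the other case, write $x=x^u+x^c$, where $x^u$ is the spectral component for the eigenvalues with positive real part. Put $K=\{x\in\mathbb S:\|x^c\|\le\|x^u\|\}$. For large $T$, every point of $e^{AT}K$ satisfies $\|x\|>3$ and $\|x^c\|<\|x^u\|/2$. For nearby tunings, every solution starting in $K$ thus has $x(T)\in D_RK$ with $R\ge2$. Apply Lemma 2(b). ∎

**Lemma 5.** *Given $n\ge3$ and $c_1>0$, there is $\delta>0$ such that gains with $G_1=c_1$ and $0<G_2,\dots,G_n\le\delta$ are divergent for every $\alpha\in(0,1)$.*

*Proof.* Let $\mathcal C=\{x:x_1=0,\ x_2,\dots,x_n\ge0\}$. We claim that, for small $\delta$, every solution starting in $\mathcal C\cap\mathbb S$ has a time $t>0$ with
$$
-x(t)\in\mathcal C,\qquad |x_2(t)|\ge x_2(0)+\delta. \tag{6}
$$
Since $x_2(0)\le1$, this gives $|x_2(t)|\ge(1+\delta)x_2(0)$. By homogeneity and odd symmetry, a solution starting in $\mathcal C$ with $x_2>0$ then returns to $\pm\mathcal C$ indefinitely, and $|x_2|$ gains at least this factor each time. So the claim proves the lemma.

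Suppose that the claim fails along a sequence $\delta\to0$. Pass to a subsequence with $\alpha_1\to a\in[0,1]$, and let $x$ be a limit given by Lemma 1. Then $x(0)\in\mathcal C\cap\mathbb S$, $\dot x_i=x_{i+1}$ for $i<n$, and $x_n$ is locally Lipschitz. Wherever $x_1>0$ we have $\dot x_n=-c_1x_1^a$, including when $a=0$.

Taylor's formula gives $x_1>0$ for small $t>0$. Let $(0,t_*)$ be the maximal interval on which this holds. There $x_n$ strictly decreases.

Suppose that $t_*=\infty$. If $x_n$ ever becomes negative, then $x_1\to-\infty$, which is impossible. If it does not, then $x_1$ is nondecreasing, so $\dot x_n$ is eventually below a negative constant, which is also impossible. Hence $t_*<\infty$.

Each of $x_2,\dots,x_n$ becomes negative before $t_*$, since otherwise $x_1$ would be nondecreasing on $[0,t_*]$. Downward induction now gives times $0\le t_n\le\dots\le t_2<t_*$ such that
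$$
x_i\ge0\text{ on }[0,t_i],\qquad x_i(t_i)=0,\qquad \dot x_i<0\text{ on }(t_i,t_*).
$$
Indeed, for $i<n$, the function $x_i$ starts nonnegative, is nondecreasing until $t_{i+1}$, and strictly decreases afterwards. In particular, $x_i(t_*)<0$ for all $i\ge2$.

Put
$$
H=\tfrac12x_2^2-x_1x_3,\qquad\text{so that}\qquad \dot H=-x_1\dot x_3. \tag{7}
$$
This derivative is positive on $(t_3,t_*)$, and $x_1x_3$ vanishes at both endpoints. Therefore
$$
|x_2(t_*)|>x_2(t_3)\ge x_2(0).
$$
Since $x_2(t_*)<0$, the function $x_1$ changes sign at $t_*$. The approximating solutions thus have zeros of $x_1$ tending to $t_*$. At those zeros they eventually satisfy (6), a contradiction. ∎

*Proof of Theorem 1.* Use the gains (4). We have $G_1=c_1$. For $i\ge2$ we have $w_i\ge n-1\ge r_i$, so $G_i\le c_ie^{-\theta}$. By Lemma 5 there is $\Theta>\theta_*+\eta$ such that $\theta\ge\Theta$ implies divergence, whatever $\alpha$ is.

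If $\theta\le\Theta$, then $\nu\le\Theta/\ln\Lambda$. As $\Lambda\to\infty$, it follows that $\alpha\to1$ and $G_i-c_ie^{-w_i\theta}\to0$, uniformly in such $\theta$. Apply Lemmas 3 and 4 at every point of the compact intervals $[0,\theta_*-\eta]$ and $[\theta_*+\eta,\Theta]$, and take finite subcovers. ∎

*Proof of Theorem 2.* Suppose that there is a sequence of counterexamples with $\nu\to0$. By (4) and Lemmas 3–5, we may assume that $\theta\to\theta_*$. Put
$$
\gamma=\nu\ln(\Lambda/\Lambda_c)=\theta-\theta_*+\nu\ln\omega-\nu\theta_*S_1/S_0 .
$$
Then $\gamma\to0$. Since $|\ln(\Lambda/\Lambda_c)|$ is bounded away from zero, both $\nu$ and $\theta-\theta_*$ are $O(|\gamma|)$. We obtain a contradiction by showing that, far enough along the sequence, $\gamma>0$ implies divergence and $\gamma<0$ implies admissibility.

*Step 1: expansion.* Let $A$ be the companion matrix of $Q$. With the gains (4), system (3) reads $\dot x=Ax+e_n\Delta(x)$. Uniformly for bounded $y$,
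$$
\lfloor y\rceil^{\alpha_i}=y-m_i\nu\,y\ln|y|+O(\nu^2).
$$
Hence $\Delta=\Delta_1+O(\gamma^2)$ on bounded sets, where
$$
\Delta_1(x)=\sum_{i=1}^n g_ix_i\Big[w_i(\theta-\theta_*)-\nu\theta_*(n-i)w_i+\nu m_i\ln|x_i|\Big].
$$
The functions $\Delta_1/\gamma$ are uniformly bounded and equicontinuous on bounded sets.

Let $v=(1,\mathrm j\omega,\dots,(\mathrm j\omega)^{n-1})^T$. Write $x=\zeta v+\bar\zeta\bar v+x^s$, with $\zeta\in\mathbb C$ and $x^s$ in the stable subspace of $A$. Taking the residue at $\mathrm j\omega$ in
$$
(pI-A)^{-1}e_n=(1,p,\dots,p^{n-1})^T/Q(p)
$$
shows that $\zeta(e_n)=1/Q'(\mathrm j\omega)$. Thus
$$
\dot\zeta=\mathrm j\omega\zeta+\frac{\Delta(x)}{Q'(\mathrm j\omega)},\qquad
\frac{d}{dt}|\zeta|^2=2\operatorname{Re}\frac{\bar\zeta\Delta(x)}{Q'(\mathrm j\omega)}. \tag{8}
$$

*Step 2: averaging.* Consider a solution of $\dot x=Ax$ with $|\zeta|=1$ and $x^s=0$. Let $\langle\cdot\rangle$ denote the mean over its period $T=2\pi/\omega$. With $\psi=\arg\zeta+(i-1)\pi/2$, we have $x_i=2\omega^{i-1}\cos\psi$ and $\bar\zeta=\mathrm j^{\,i-1}e^{-\mathrm j\psi}$. Therefore
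$$
\langle\bar\zeta x_i\rangle=(\mathrm j\omega)^{i-1},\qquad
\langle\bar\zeta x_i\ln|x_i|\rangle=(\mathrm j\omega)^{i-1}\big((i-1)\ln\omega+b_0\big),
$$
where $b_0=\langle2\cos^2\psi\,\ln|2\cos\psi|\rangle$ is real and independent of $i$.

Since $\sum g_im_ip^{i-1}=nQ-pQ'$, the terms containing $b_0$ contribute the purely imaginary number $-\mathrm j\omega\nu b_0$ to $\langle\bar\zeta\Delta_1\rangle/Q'(\mathrm j\omega)$. Using $(i-1)m_i=w_i$, we obtain
$$
\operatorname{Re}\frac{\langle\bar\zeta\Delta_1\rangle}{Q'(\mathrm j\omega)}
=S_0(\theta-\theta_*+\nu\ln\omega)-\nu\theta_*S_1=S_0\gamma. \tag{9}
$$

*Step 3: motion near the critical plane.* Choose a norm on the stable subspace with $|e^{At}x^s|\le e^{-bt}|x^s|$ for some $b>0$. Put $K=\{x:|\zeta|=1,\ |x^s|\le\beta\}$.

By variation of constants, every solution starting in $K$ satisfies $x(t)=e^{At}x(0)+O(|\gamma|)$ on $[0,T]$. It is thus within $O(\beta+|\gamma|)$ of a periodic solution from Step 2. By (8), (9) and equicontinuity, we can fix $\beta>0$ so small that eventually, uniformly over these solutions,
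$$
S_0T\le\frac{|\zeta(T)|^2-1}{\gamma}\le3S_0T,\qquad |x^s(T)|\le e^{-bT}\beta+O(|\gamma|).
$$
Near $R=1$, the function $R\mapsto|\zeta(D_{1/R}x(T))|$ converges to $1/R$ in $C^1$, again uniformly. It therefore equals one at some $R$ for which $(R-1)/\gamma$ lies in a fixed compact subinterval of $(0,\infty)$. For this $R$ we have $D_{1/R}x(T)=x(T)+O(|\gamma|)$, so the stable component has norm at most $\beta$. Hence $x(T)\in D_RK$.

If $\gamma>0$, Lemma 2(b) gives divergence. If $\gamma<0$, iteration shows that every solution meeting a dilate of $K$ comes arbitrarily close to zero.

*Step 4: arbitrary initial states when $\gamma<0$.* Choose $T'$ so large that every $y\in e^{AT'}\mathbb S$ with $\|y\|>1/4$ satisfies $|y^s|\le\beta|\zeta(y)|/2$. For such $y$, the number $|\zeta(y)|$ lies in a fixed compact subinterval of $(0,\infty)$.

Every solution starting in $\mathbb S$ has $x(T')=y+o(1)$ uniformly, where $y=e^{AT'}x(0)$. If $\|y\|\le1/4$, then eventually $\rho(x(T'))<1/2$. Otherwise, since $D_{1/R}\to R^{-1}I$, the intermediate value theorem gives $R$ near $|\zeta(y)|$ with $x(T')\in D_RK$, and Step 3 applies. The condition of Lemma 2(a) holds in both cases, so the tuning is admissible. ∎

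**Remark 2.** The restriction $n\ge3$ is essential. For $n=2$, the energy $x_2^2/2+C_1|x_1|^{1+\alpha_1}/(1+\alpha_1)$ and the invariance principle give the familiar fact that all positive gains and all $\alpha\in(0,1)$ are admissible.

**Remark 3.** The limit concerns pole placement as a tuning rule, and the usual homogeneous gain scaling avoids it. If $\xi$ solves (3) with gains $c_i$, then $x_i(t)=\Lambda^{-m_i}\xi_i(\Lambda t)$ solves it with gains $c_i\Lambda^{m_i\alpha_i}$. This scaling preserves admissibility for every $\Lambda$.

## IV. Illustrative Example

For $n=3$ we have $Q=(p+g_3)(p^2+\omega^2)$ with $\omega^2=c_2e^{-2\theta_*}$. Direct substitution gives $S_0=2S_1=2\omega^2g_3/(g_3^2+\omega^2)$. The critical speed in Theorem 2 is therefore
$$
\Lambda_c(\alpha)=\frac1{\sqrt{c_2}}\left(\frac{c_2c_3}{c_1}\right)^{\frac1{4(1-\alpha)}+\frac38}. \tag{10}
$$
Example I of [3] uses $P=(p+2)(p+5)(p+8)$, so that $(c_1,c_2,c_3)=(80,66,15)$, with $\alpha=0.7$. Here $\theta_*=\frac14\ln\frac{99}{8}\approx0.629$, and (10) gives $\Lambda_c\approx2.6$. This value is only indicative, since Theorem 2 does not specify $\alpha_0$. The next result is coarser, but it holds for every exponent.

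**Theorem 3.** *Let $n=3$, $\alpha\in(0,1)$ and $C_i>0$. Put $E_i=C_iC_1^{-(1-\alpha_i)/(1-\alpha_1)}$. If the tuning is admissible, then*
$$
E_2\left(\frac{2r_1^2}{r_2}\right)^{\alpha_2/3}+E_3\,(4r_1r_2)^{\alpha_3/3}\ge1. \tag{11}
$$

*Proof.* A change of amplitude makes the gains $(1,E_2,E_3)$. Take a solution with $x_1(0)>0$ and $x_2(0)=x_3(0)=0$. It vanishes after finite time by Lemma 2(a), so all boundary terms below are zero.

Put $q=2+\nu=r_1+\alpha=r_2+1$, and let $N_i$ be the norm of $x_i$ in $L^{q/r_i}(0,\infty)$. Dilate the solution so that $N_1=1$, and set
$$
h=E_2N_2^{\alpha_2}+E_3N_3^{\alpha_3}.
$$
The norm of $F(x)$ in $L^{q/\alpha}$ is at most $1+h$. Integrating (7) gives $\int x_1F=0$, so Hölder's inequality yields
$$
1=\int|x_1|^{1+\alpha_1}=-\int x_1\big(E_2\lfloor x_2\rceil^{\alpha_2}+E_3\lfloor x_3\rceil^{\alpha_3}\big)\le h.
$$

Next let $b=r_2/r_1\in(0,1)$. For $\delta>0$, the function $\chi(y)=y(y^2+\delta)^{(b-1)/2}$ satisfies $|\chi(y)|\le|y|^b$ and $\chi'(y)\ge b(y^2+\delta)^{(b-1)/2}$. Integrate the derivative of $x_2\chi(x_1)$ and let $\delta\downarrow0$. This gives
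$$
J:=\int_{\{x_1\ne0\}}|x_1|^{b-1}x_2^2\le\frac1b\int|x_3||x_1|^b\le\frac{N_3}b.
$$
Since $x_2=0$ almost everywhere on $\{x_1=0\}$, another use of Hölder's inequality gives
$$
N_2^2\le JN_1^{1-b}\le(r_1/r_2)N_3. \tag{12}
$$

Finally, integrating the derivative of $x_2\lfloor x_3\rceil^{r_2}$ gives
$$
N_3^q=-r_2\int x_2|x_3|^\nu F\le r_2N_2N_3^\nu(1+h).
$$
Thus $N_3^2\le2r_2hN_2$. Together with (12), this implies
$$
N_2^3\le2r_1^2h/r_2,\qquad N_3^3\le4r_1r_2h^2.
$$
Substitute these bounds in the definition of $h$ and divide by $h$. Since $h\ge1$, $\alpha_2/3<1$ and $2\alpha_3/3<1$, we obtain (11). ∎

Now keep $\alpha=0.7$ and move the poles of the example to $-40$, $-100$ and $-160$. Then $(C_1,C_2,C_3)=(640000,\,26400,\,300)$, and
$$
E_2=26400\cdot640000^{-32/39}<0.455,\qquad E_3=300\cdot640000^{-8/15}<0.241.
$$
With $r_1=1.6$ and $r_2=1.3$, the left side of (11) is less than
$$
1.28\cdot0.455+1.64\cdot0.241<0.98.
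$$
This tuning has distinct negative real poles and is not admissible. By Remark 1, the closed loop has no global ultimate bound on $x$, even when $d\equiv0$.

## V. Performance Comparison

The proof of Theorem 1 in [3] ends by assigning to the state trajectories a ball whose radius is proportional to $k$. We compare this with the true worst case. Let $B(k)$ be the supremum of $\limsup_{t\to\infty}|x_1(t)|$ over all disturbances with $|\dot d|\le k$ and all solutions of (1)–(2) with $s(0)=0$ and $\hat k(0)>0$.

**Theorem 4.** *Fix an admissible tuning and $\kappa,\lambda,\mu,\tau>0$. There are $b_1,b_2>0$ such that, for every $k>0$,*
$$
b_1\min\{k^{r_1},k^{r_1/\alpha}\}\le B(k)\le b_2\min\{k^{r_1},k^{r_1/\alpha}\},\qquad r_1=n-(n-1)\alpha.
$$
*The lower bound holds already for smooth disturbances.*

*Proof. Upper bound.* Let $V=(s^2+\tilde d^2)/2$. Since $\hat k\ge0$, (2) gives
$$
\dot V\le-2\min\{\kappa,\lambda\}V+k\sqrt{2V}.
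$$
Hence eventually $|s|,|\dot s|\le Nk$, with $N$ independent of $k$ and of the solution.

By Lemmas 1 and 2(a), there are $\delta,M>0$ with the following property. Every solution of (5) with $\rho(x(0))\le1$ and $|\phi|\le\delta$ on $[0,T_0]$ satisfies $\rho\le M$ on that interval and $\rho(x(T_0))\le1/2$.

For large $t_0$ and any $R>0$, the function
$$
y(t)=D_{1/R}\,x(t_0+R^\nu t) \tag{13}
$$
solves (5) with $\phi(t)=\big(s(t_0+R^\nu t)-s(t_0)\big)/R$. On $[0,T_0]$ we have $|\phi|\le Nk\min\{2/R,\,T_0/R^\alpha\}$. This is at most $\delta$ whenever
$$
R\ge R_k:=\min\{2Nk/\delta,\ (NT_0k/\delta)^{1/\alpha}\}.
$$
Apply the property on consecutive intervals, each time with $R=\max\{\rho(x(t_0)),R_k\}$. After finitely many intervals, $R$ equals $R_k$ and keeps that value. Hence
$$
\limsup_{t\to\infty}\rho(x(t))\le MR_k. \tag{14}
$$
The upper bound follows from $|x_1|\le\rho(x)^{r_1}$.

*Lower bound.* For $a>0$, put $R=\min\{a,a^{1/\alpha}\}$ and $\Omega=R^\alpha/a\le1$. Prescribe
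$$
s(t)=a\big[\sin\Omega t+(2+\kappa^{-1})(1-e^{-\kappa t})\big],\qquad \tilde d=\dot s+\kappa s.
$$
Then $s(0)=0$ and $\tilde d\ge\kappa a>0$, so $s\ge0$. Let $\hat k$ solve its equation in (2) with $\hat k(0)=a$, and define $d$ by
$$
\dot d=\dot{\tilde d}+\lambda\tilde d+\hat k+s.
$$
This is a smooth solution of (2). It satisfies $|\dot d|\le N'a$, where $N'$ depends only on $\kappa,\lambda,\mu,\tau$. Take $a=k/N'$, and let $x$ be any corresponding solution of (1).

Use (13) with this $R$ and with $t_0=2\pi l/\Omega$, where $l$ is a large integer. By (14), $y(0)$ is bounded independently of $k$ once $l$ is large enough. Moreover,
$$
\dot\phi(t)=\cos\Omega't+o(1)\quad\text{as }l\to\infty,\qquad \Omega'=R/a\in(0,1].
$$
Suppose that $B(k)/R^{r_1}$ is not bounded away from zero. We can then choose a sequence of pairs $(k,l)$ along which $\Omega'$ converges, and both $y_1$ and the $o(1)$ term tend to zero uniformly on $[0,1]$. Lemma 1 gives a limiting solution with $y_1\equiv0$, and hence $y\equiv0$. Its last equation forces $\cos\Omega't\equiv0$ on $[0,1]$, which is impossible. Therefore $B(k)$ is at least a constant multiple of $R^{r_1}$, as required. ∎

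**Remark 4.** By (14) and Remark 1, the plant states under the controller of [3] have a global ultimate bound exactly when the tuning is admissible. Since $r_1>1$, that bound cannot be proportional to $k$ for large $k$, whatever fixed observer parameters are used. For small $k$, the bound on $x_1$ is better than linear. For any admissible tuning with $n=3$ and $\alpha=0.7$, its order is $k^{16/7}$ as $k\to0$ and $k^{8/5}$ as $k\to\infty$. The estimates in [3] for $s$ and $\tilde d$ are not affected.

## References

[1] S. P. Bhat and D. S. Bernstein, "Geometric homogeneity with applications to finite-time stability," *Math. Control Signals Syst.*, vol. 17, pp. 101–127, 2005.

[2] Y. Feng, F. Han, and X. Yu, "Chattering free full-order sliding-mode control," *Automatica*, vol. 50, pp. 1310–1314, 2014.

[3] J. Koley and B. K. Roy, "Adaptive disturbance observer-based full-order integral-terminal sliding mode control with unknown a priori bound on uncertainty," arXiv:2304.02433.

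[4] Y. Hong, "Finite-time stabilization and stabilizability of a class of controllable systems," *Syst. Control Lett.*, vol. 46, pp. 231–236, 2002.

[5] M. Harmouche, S. Laghrouche, Y. Chitour, and M. Hamerlain, "Stabilisation of perturbed chains of integrators using Lyapunov-based homogeneous controllers," *Int. J. Control*, vol. 90, pp. 2631–2640, 2017.

[6] K. Zimenko, A. Polyakov, D. Efimov, and W. Perruquetti, "On simple scheme of finite/fixed-time control design," *Int. J. Control*, vol. 93, 2020.

[7] M. Zapf, J. A. Moreno, and M. Horn, "Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms," arXiv:2612.02656.

[8] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, pp. 823–830, 2005.

[9] E. Bernuau, A. Polyakov, D. Efimov, and W. Perruquetti, "Verification of ISS, iISS and IOSS properties applying weighted homogeneity," *Syst. Control Lett.*, vol. 62, pp. 1159–1167, 2013.

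[10] N. G. de Bruijn, "The roots of trigonometric integrals," *Duke Math. J.*, vol. 17, pp. 197–226, 1950.

[11] C. M. Newman, "Fourier transforms with only real zeros," *Proc. Amer. Math. Soc.*, vol. 61, pp. 245–251, 1976.

[12] D. A. Cardon, T. Forgács, A. Piotrowski, E. Sorensen, and J. C. White, "On zero-sector reducing operators," arXiv:1802.02641.

[13] D. V. Anosov, "On stability of equilibrium points of relay systems," *Autom. Remote Control*, vol. 20, 1959.

[14] I. T. Kiguradze and T. A. Chanturia, *Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations*. Kluwer, 1993.
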